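**A PRIOR-FREE PROOF OF MIN-MAX OPTIMALITY FOR PREDICTION WITH SIDE INFORMATION**

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We revisit the theorem of Kozat and Singer that the min-max regret of $m$th-order linear prediction, with $K$ side-information states and data bounded by $A$, grows as $mKA^2\ln n$. We give a short, self-contained proof. For the lower bound, the data are drawn from a linear predictor that takes gradient steps on its own output, and its final weights serve as the competitor. Expanding one square then gives the regret with the exact constant. No prior distribution, posterior calculation or information inequality is needed, and the bound holds for every state sequence.

## 1. INTRODUCTION

A real sequence $x^n=\{x[t]\}_{t=1}^n$ with $|x[t]|\le A$ is to be predicted one sample at a time, with the help of states $s[t]\in\{1,\ldots,K\}$. A sequential algorithm $a$ forms its prediction $x_a[t]$ from the earlier samples and the states. In our lower bounds it may even know all of $s^n$ in advance. Let $n_i$ be the number of visits to state $i$, and let $\vec x[t-1]=[x[t-1],\ldots,x[t-m]]^T$, with $x[t]=0$ for $t\le0$.

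The competitor chooses weights $W=(\vec w_1,\ldots,\vec w_K)$, $\vec w_i\in\mathbb R^m$, in hindsight. The two losses are

$$l_a=\sum_{t=1}^n(x[t]-x_a[t])^2,\qquad l_W=\sum_{t=1}^n\big(x[t]-\vec w_{s[t]}^T\vec x[t-1]\big)^2,$$

and the regret with penalty $\delta\ge0$ is

$$R_\delta=l_a-\inf_W\Big\{l_W+\delta\sum_{i=1}^K\|\vec w_i\|_2^2\Big\}.$$

The main result of Kozat and Singer [1, Theorems 7 and 8] has two parts. For $\delta>0$, an explicit algorithm has $R_\delta\le mA^2\sum_i\ln(1+A^2n_i/\delta)$. Conversely, every algorithm has worst-case regret $R_0\ge(1-\epsilon)mA^2\sum_i\ln n_i-G$, with $G$ independent of $n$. (Some formulas in [1] use $s[t-1]$ for $s[t]$, which only relabels the state sequence.)

We first show the idea for constant predictors. We then prove both parts, as Theorems 2 and 3, with a lower bound that covers every $\delta\ge0$ and every $s^n$. For $K>1$, the lower bound in [1] ends with the further expression $mKA^2\ln n-O(1)$, which does not follow from the $(1-\epsilon)$ form. We prove it separately as Theorem 4.

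The algorithm is due to Vovk [2] and to Azoury and Warmuth [3]. Our upper bound is the standard potential argument [4, Theorem 11.8], included for completeness. The simplification is in the lower bound. Vovk [2] puts a beta prior on a coin and analyzes the Bayes predictor. Gaillard et al. [5] replace that analysis by the van Trees inequality. Takimoto and Warmuth [6] and Abernethy et al. [7] treat constant predictors through shrinkage factors defined by a backward recursion. These arguments use constant or freely chosen regressors, whereas here the regressors are the past samples. For that setting, [1] invokes the bound of Singer, Kozat and Feder [8] and outlines a construction with $m$ interleaved Markov chains under independent beta priors. Its conditional mean has a coefficient that varies with $t \bmod m$, so for $m\ge2$ it is not given by a single weight vector. We use none of these results. The process we use, a model updated by gradient steps on its own samples, is known in statistics as a parametric martingale posterior [9, 10]. What appears to be new is the direct calculation of regret against its last iterate.

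## 2. STATE CONSTANT PREDICTORS

Our lower bounds rest on the following elementary facts. Let $x^n$ be random, fix times $t_1<\cdots<t_N$, and let $e_k$ be $x[t_k]$ minus its conditional mean given the earlier samples. Every sequential algorithm has expected loss at least $Ee_k^2$ at time $t_k$. If each $f_k$ depends only on the samples before $t_k$, then cross terms vanish and

$$E\Big(\sum_k f_ke_k\Big)^2=\sum_kE[f_k^2e_k^2].\tag{1}$$

For $C>0$, put $\gamma_j=1/(C+j)$. Comparison with integrals gives

$$\sum_{k>j}\gamma_k^2\le\gamma_j\quad(j\ge0),\qquad\sum_{j=1}^N\gamma_j\ge\ln\frac{1+C+N}{1+C}.\tag{2}$$

**Theorem 1:** *Let $0<\epsilon<1$ and $C=3/\epsilon$. For every $s^n$ and every sequential algorithm, there are $x^n\in\{-A,A\}^n$ and constants $c_1,\ldots,c_K$ such that*

$$l_a-\sum_{t=1}^n(x[t]-c_{s[t]})^2\ge(1-\epsilon)A^2\sum_{i=1}^K\ln\frac{1+n_i}{1+C}.$$

Theorem 1 recovers Vovk's bound and [1, Theorem 4]. It is not needed later, but its proof is the model for the general case.

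**Proof of Theorem 1:** By scaling, take $A=1$. Each state keeps a number $c$, initially $0$. At the $j$th visit to the state, draw a sample $y_j\in\{-1,1\}$ with conditional mean $c$. Then put $e_j=y_j-c$ and replace $c$ by $c+\gamma_je_j$, which stays in $[-1,1]$. (This is Pólya's urn.)

By (1) and (2), $Ec^2\le1/C$ at all times, so $1-1/C\le Ee_j^2\le1$. The final value $c_i$ in state $i$ satisfies

$$y_j-c_i=(1-\gamma_j)e_j-\sum_{k>j}\gamma_ke_k.$$

Using (1) and (2) again,

$$E(y_j-c_i)^2\le Ee_j^2-2\gamma_j(1-1/C)+\gamma_j^2+\gamma_j\le Ee_j^2-(1-\epsilon)\gamma_j.$$

Summing over visits and states proves the inequality in expectation, and hence for some realization. ∎

## 3. LINEAR PREDICTORS WITH SIDE INFORMATION

We now turn to order $m$, beginning with the upper bound. For $\delta>0$, the predictor of [1] is

$$x_u[t]=\vec x[t-1]^T\Big(\delta I+\sum_{\substack{k\le t\\ s[k]=s[t]}}\vec x[k-1]\vec x[k-1]^T\Big)^{-1}\sum_{\substack{k<t\\ s[k]=s[t]}}x[k]\,\vec x[k-1].$$

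**Theorem 2:** *For every $s^n$ and every $x^n$ with $|x[t]|\le A$, this predictor has*

$$R_\delta\le mA^2\sum_{i=1}^K\ln\Big(1+\frac{A^2n_i}{\delta}\Big)\le mKA^2\ln n+O(1).$$

Thus each of the $mK$ weights costs at most about $A^2\ln n$ to learn.

**Proof of Theorem 2:** The regret is a sum over states. Fix a state with visits $t_1<\cdots<t_N$, and write $y_j=x[t_j]$ and $z_j=\vec x[t_j-1]$. Put

$$Q_j=\delta I+\sum_{k\le j}z_kz_k^T,\qquad b_j=\sum_{k\le j}y_kz_k,$$

$$\Phi_j=\max_w\{2w^Tb_j-w^TQ_jw\}=b_j^TQ_j^{-1}b_j.$$

Then $\Phi_0=0$, and the best penalized loss in this state is $\sum_jy_j^2-\Phi_N$.

With $v=Q_j^{-1}b_{j-1}$, the prediction at visit $j$ is $p_j=v^Tz_j$. Let $h_j=z_j^TQ_j^{-1}z_j$. Expanding $\Phi_j$, and taking $w=v$ in $\Phi_{j-1}$, gives

$$\Phi_j=v^Tb_{j-1}+2y_jp_j+y_j^2h_j,\qquad\Phi_{j-1}\ge v^Tb_{j-1}+p_j^2.$$

Hence $(y_j-p_j)^2-y_j^2+\Phi_j-\Phi_{j-1}\le A^2h_j$, and the regret in this state is at most $A^2\sum_jh_j$. Since $\det Q_{j-1}=(1-h_j)\det Q_j$ and $h_j\le-\ln(1-h_j)$,

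$$\sum_jh_j\le\ln\det\frac{Q_N}{\delta}\le m\ln\frac{\operatorname{tr}Q_N}{m\delta}\le m\ln\Big(1+\frac{A^2N}{\delta}\Big).$$

The middle step is the arithmetic-geometric mean inequality for the eigenvalues. ∎

The matching lower bound is as follows.

**Theorem 3:** *Let $0<\epsilon<1$, $\alpha=\epsilon/(m+5)$ and $C=4m^2/\alpha^3$. For every $s^n$ and every sequential algorithm, there are $x^n\in\{-A,A\}^n$ and weights with $\|\vec w_i\|_1\le\alpha$ such that*

$$l_a-l_W\ge(1-\epsilon)mA^2\sum_{i=1}^K\ln\frac{1+n_i}{1+C}-4mA^2.$$

The penalty on these weights is at most $\delta K$. So for every $\delta\ge0$ and every $s^n$,

$$\inf_a\sup_{x^n}R_\delta\ge(1-\epsilon)mA^2\sum_{i=1}^K\ln(1+n_i)-G,$$

where $G=mKA^2\ln(1+C)+4mA^2+\delta K$. The same bound holds under the strict constraint $|x[t]|<A$ of [1], by using an amplitude $A'<A$ and letting $A'\uparrow A$.

Visiting the states in turn makes $1+n_i\ge n/K$. Together with Theorem 2, this gives, for every $\delta>0$,

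$$\inf_a\sup_{x^n,s^n}R_\delta=(1+o(1))\,mKA^2\ln n.$$

**Proof of Theorem 3:** By scaling, take $A=1$. Let the first $m$ samples be independent fair signs. Each state $i$ keeps a vector $\vec w_i$, initially $0$. Suppose that $t$ is the $j$th visit to state $i$ after time $m$. Draw $x[t]\in\{-1,1\}$ with conditional mean $\vec w_i^T\vec x[t-1]$. Then, provided $\|\vec w_i\|_1\le\alpha/2$, update

$$\vec w_i\leftarrow\vec w_i+\gamma_j\big(x[t]-\vec w_i^T\vec x[t-1]\big)\,\vec x[t-1].$$

A step has $\ell_1$ norm at most $2m/C\le\alpha/2$, so $\|\vec w_i\|_1\le\alpha$ throughout. The process is therefore well defined, and every sample has conditional mean in $[-\alpha,\alpha]$. The competitor $W$ consists of the final vectors.

Fix a state $i$, with visits $t_1<\cdots<t_N$ after time $m$, and define $y_j,z_j,e_j$ as before. The conditional variance of $e_j$ lies in $[1-\alpha^2,1]$. Let $\chi_j\in\{0,1\}$ indicate an update at visit $j$; it is determined before $y_j$ is drawn. The final vector is

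$$w=\sum_{k=1}^N\gamma_k\chi_ke_kz_k.$$

First, updates rarely stop. By (1) and (2), each coordinate of $w$ has second moment at most $1/C$, so $E\|w\|_1^2\le m^2/C=\alpha^3/4$. If $\chi_j=0$, the vector never moves again, and so $\|w\|_1>\alpha/2$. Markov's inequality gives $P(\chi_j=0)\le\alpha$, whence

$$E[\chi_je_j^2]\ge(1-\alpha)(1-\alpha^2)\ge1-2\alpha.\tag{3}$$

Second, for $k>j$,

$$(z_j^Tz_k)^2=m+2\sum_{1\le q<r\le m}x[t_k-q]\,x[t_k-r]\,x[t_j-q]\,x[t_j-r].$$

In each product, $x[t_k-q]$ is drawn strictly after the other three factors, so the product has expectation at most $\alpha$. Therefore

$$E(z_j^Tz_k)^2\le m(1+m\alpha).\tag{4}$$

Now $y_j=e_j+z_j^T\sum_{k<j}\gamma_k\chi_ke_kz_k$ and $z_j^Tz_j=m$. The competitor's error at visit $j$ is thus

$$y_j-w^Tz_j=(1-m\gamma_j\chi_j)\,e_j-\sum_{k>j}\gamma_k\chi_k(z_j^Tz_k)\,e_k.$$

Apply (1), followed by (3), (4), (2) and $m\gamma_j\le\alpha$:

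$$\begin{aligned}E(y_j-w^Tz_j)^2&\le Ee_j^2-2m\gamma_j(1-2\alpha)+m^2\gamma_j^2+m(1+m\alpha)\sum_{k>j}\gamma_k^2\\&\le Ee_j^2-m\gamma_j\big(1-(m+5)\alpha\big)\\&=Ee_j^2-(1-\epsilon)m\gamma_j.\end{aligned}$$

The algorithm's expected loss at this visit is at least $Ee_j^2$. Since $C+N\ge m+N\ge n_i$, summing with (2) shows that state $i$ contributes at least $(1-\epsilon)m\ln\frac{1+n_i}{1+C}$ to $E[l_a-l_W]$. The first $m$ samples cost the competitor at most $4m$. The claimed inequality therefore holds in expectation, and hence for some realization. ∎

## 4. LINEAR PREDICTORS WITH UNPENALIZED WEIGHTS

Min-max optimality is now proved. It remains to justify the expression without $\epsilon$ that [1] states for $K>1$ and $\delta=0$. Without a penalty, the competitor can apply huge weights to tiny regressors. Chen et al. [11] exploit this scale invariance, with fair random signs as outcomes, when the regressors can be chosen freely. We borrow that idea and use one state to prepare regressors for the others.

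**Theorem 4:** *For fixed $K\ge2$ and $m\ge1$, with $|x[t]|<A$,*

$$\inf_a\sup_{x^n,s^n}R_0\ge(K+0.1)\,mA^2\ln n-O(1).$$

Theorem 4 contains the bound $mKA^2\ln n-O(1)$ of [1]. It also shows that the penalty in Theorem 2 cannot be dropped when $K\ge2$.

**Proof of Theorem 4:** By scaling and the limit $A'\uparrow A$, we may work with $|x[t]|\le1$. Let $n$ be large. The state sequence below does not depend on the data.

Spend the first $\lfloor n/2\rfloor$ steps in state $K$. Theorem 3 with $\epsilon=0.1$ supplies samples and a vector $\vec w_K$, with $\|\vec w_K\|_1\le1/2$, that gains $0.9\,m\ln n-O(1)$ over the algorithm.

An *idle step* is a step in state $K$ with $x[t]=\vec w_K^T\vec x[t-1]$. It costs the competitor nothing, and $m$ such steps shrink $\|\vec x\|_\infty$ by a factor of at least $2$. For $i<K$, $q\le m$ and $0\le\rho\le1/n$, a *trial* consists of:

1. $m\lceil\log_2n\rceil$ idle steps, after which $\|\vec x\|_\infty\le1/n$;
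2. $m$ steps in state $K$ that make $\vec x$ equal to $\rho$ times the $q$th unit vector, each costing the competitor at most $4/n^2$;
3. one fair sign in state $i$.

For each pair $(i,q)$, run $M=\lceil n^{0.9}\rceil$ groups of $L=\lfloor1.2\ln n\rfloor$ trials. Group $g$ uses $\rho_g=n^{g-M-1}$ until some group *succeeds* by producing $L$ plus signs. Later groups use $\rho=0$. All trials together take $O(n^{0.9}\ln^2n)\le n/2$ steps, and the remaining steps are idle. Since $1.2\ln2<0.84$, a pair has no success with probability

$$(1-2^{-L})^M\le\exp(-n^{0.06}).$$

Set the $q$th entry of $\vec w_i$ to $1/\rho_g$ if group $g$ succeeds, and to $0$ if none does. The competitor predicts the $L$ signs of the successful group exactly. On every other fair sign, its prediction has magnitude at most $1/n$ and its loss is at most $1+3/n$. The algorithm's expected loss on each fair sign is at least $1$. Each of the $m(K-1)$ pairs thus adds at least $1.2\ln n-O(1)$ to the expected regret. As $K\ge2$, the total is at least

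$$\big(0.9+1.2(K-1)\big)m\ln n-O(1)\ge(K+0.1)\,m\ln n-O(1).\qquad∎$$

## 5. REFERENCES

[1] S. S. Kozat and A. C. Singer, "Min-max optimal universal prediction with side information," *Proc. IEEE ICASSP*, 2004.

[2] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, pp. 213-248, 2001.

[3] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, pp. 211-246, 2001.

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[5] P. Gaillard, S. Gerchinovitz, M. Huard and G. Stoltz, "Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss," *Proc. ALT*, 2019, arXiv:1805.11386.

[6] E. Takimoto and M. K. Warmuth, "The minimax strategy for Gaussian density estimation," *Proc. COLT*, 2000.

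[7] J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *Proc. COLT*, 2009, arXiv:0903.5328.

[8] A. C. Singer, S. S. Kozat and M. Feder, "Universal linear least squares prediction: upper and lower bounds," *IEEE Trans. Inf. Theory*, vol. 48, no. 8, pp. 2354-2362, 2002.

[9] C. C. Holmes and S. G. Walker, "Statistical inference with exchangeability and martingales," *Phil. Trans. R. Soc. A*, vol. 381, 2023.

[10] E. Fong and A. Yiu, "Asymptotics for parametric martingale posteriors," arXiv:2410.17692, 2024.

[11] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.
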